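# The initial alignment of one ReLU neuron decides whether gradient descent can weakly learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbe, Cornacchia, Hązła and Marquis proved that if a Boolean function on $n$ bits has negligible initial alignment (INAL) with a centered Gaussian neuron, then noisy gradient descent on a fully connected network cannot learn the function once it is padded to $n^{1+\epsilon}$ inputs. This paper removes the padding by changing the neuron. Take one ReLU neuron with $\mathcal N(1,1/n)$ weights and an $\mathcal N(0,n^2)$ bias. Up to a polynomial factor, the square root of its alignment with a target bounds the correlation that training can reach with that same target. The bound holds for every depth, loss, i.i.d. initialization and exchangeable input distribution, and it has a converse, so this alignment characterizes weak learnability. We also extend the original theorem to all non-polynomial activations and to non-Gaussian weights, more than double its exponent, and show that its padding cannot be reduced to $n^{1+o(1)}$.

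## 1 Introduction

Can one tell, before any training, whether gradient descent (GD) will find a correlation with a given target? Following a question in [AS20], Abbe, Cornacchia, Hązła and Marquis [ACHM22] proposed a test: the *initial alignment*, which is the mean squared correlation between the target and a randomly initialized neuron. Their theorem concerns uniform Boolean inputs and a neuron with $\mathcal N(0,1/n)$ weights and an "expressive" activation. If the alignment of $f$ is negligible, then noisy GD on a fully connected network with i.i.d. initialization cannot weakly learn the $n^{1+\epsilon}$-extension of $f$. The conclusion is therefore about another function, almost all of whose inputs are irrelevant. This leaves the following question.

> Is there a randomly initialized neuron whose alignment with $f$ controls what GD can learn about $f$ itself, whatever the loss and the depth of the network?

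We show that there is, and that its alignment is both necessary and sufficient for weak learning. We first describe the closest earlier results.

Abbe and Boix-Adserà [AB22] bound the progress of equivariant noisy GD on the square loss by the *$G$-alignment*, a supremum over all test functions. For uniform inputs and sign-symmetric initializations, they deduce that a function is weakly learnable exactly when it has a noticeable Fourier coefficient of degree $O(1)$ or $n-O(1)$. This criterion is not the alignment of an initialized neuron, and it covers neither general i.i.d. initializations nor non-uniform inputs. Asymmetric initializations do help: with equal weights one can learn symmetric functions [NY20]. In [ABC+22], the correlation reached on the $2n$-extension is bounded through the fourth root of a noise stability.

Other works avoid the extension by restricting the training. The bounds of [ACHK25], based on an initial gradient alignment, require the correlation loss. Those of [SS25] concern parities, with the correlation loss on two-layer networks or the square loss on a single neuron.

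Our proof starts from a bounded version $\Lambda(f)$ of the $G$-alignment, which controls GD by the method of [AS20, AB22]. The task is then to bound this supremum by the alignment of one neuron. It is known that a single kernel can dominate all permutation-invariant kernels up to a polynomial factor. Kothari and Livni [KL19] build such a kernel from the eigenspaces of the Johnson scheme, and the de Finetti reduction of [CKR09] uses a mixture of tensor powers. We use an inequality of this type to pass from $\Lambda(f)$ to plane waves $e^{iw\cdot x}$ with i.i.d. Gaussian $w$. The main new step is that rescalings of the single law $\mathcal N(1,1/n)$ account for all of these plane waves, and that a ReLU neuron sees all rescalings at once. Every approximation error is bounded by a small multiple of $\Lambda(f)$ itself. As a result the final bound has no additive error, and it remains informative for exponentially small alignments.

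## 2 Definitions and Theoretical Contributions

Targets are functions $f:\{\pm1\}^n\to\{\pm1\}$. The input distribution $P$ is *exchangeable*, that is, invariant under permutations of the coordinates. Examples are the uniform distribution, i.i.d. biased bits, and the uniform distribution on strings of a given weight. We write $\langle f,h\rangle=\mathbb E_{x\sim P}[f(x)h(x)]$ and, for $g\in S_n$, $(h\circ g)(x)=h(x_{g(1)},\dots,x_{g(n)})$. A sequence is *noticeable* if it is $\Omega(n^{-c})$ for some $c$, and *negligible* if it is $O(n^{-c})$ for every $c$.

**Definition 1 (Network and training).** A *fully connected network with i.i.d. initialization* is a model $\mathrm{NN}_\theta(x)=F(Wx;\psi)$ with parameters $\theta=(W,\psi)\in\mathbb R^E$. Initially the entries of the matrix $W$ are i.i.d. with an arbitrary law, and $\psi$ is independent of $W$. The prediction $\hat y_\theta(x)\in[-1,1]$ is a fixed measurable function of $\mathrm{NN}_\theta(x)$, such as its sign. Noisy GD with loss $L$ is the iteration
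$$
\theta^{t+1}=\theta^t-\gamma\,\mathbb E_{x\sim P}\big[\nabla_\theta L(\mathrm{NN}_{\theta^t}(x),f(x))\big]_A+Z^t,\qquad Z^t\sim\mathcal N(0,\tau^2I_E).
$$
Here $[\cdot]_A$ clips each coordinate to $[-A,A]$ before the expectation, the $Z^t$ are independent, and derivatives follow the chain rule with a fixed convention at kinks. The *advantage* and the *budget* of a run of $T$ steps are
$$
\mathrm{Adv}(f)=\mathbb E\,|\langle f,\hat y_{\theta^T}\rangle|,\qquad B=1+\frac{\gamma A\sqrt{TE}}{\tau}.
$$
A sequence $(f_n)$ is *weakly learnable* if some such networks, with polynomial size, time and budget, make $|\mathbb E\langle f_n,\hat y_{\theta^T}\rangle|$ noticeable.

This includes the networks of [ACHM22]. If the noise is added to the gradient rather than to the parameters, replace $\tau$ by $\gamma\tau$.

**Definition 2 (Activations and weight laws).** A measurable $\sigma:\mathbb R\to\mathbb R$ is *admissible* if $|\sigma(u)|\le C(1+|u|)^q$ for some integer $q\geq 0$ and $\sigma$ is not almost everywhere equal to a polynomial. A real random variable $\xi$ is *regular* if it has mean $0$, variance $1$, finite moments of all orders and a density of bounded variation.

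Normalized Gaussian, uniform, Laplace and centered exponential variables are regular. Let $\Sigma(t)=\mathbb E\,\sigma(t+Y)$ with $Y\sim\mathcal N(0,1)$. Up to normalization, the numbers $\Sigma^{(j)}(0)$ are the Hermite coefficients of $\sigma$, so infinitely many are nonzero when $\sigma$ is admissible. The activation is *expressive* in the sense of [ACHM22] if no two consecutive ones vanish.

**Definition 3 (Initial alignments).** The alignment of $f$ with a random neuron is $\mathbb E_{w,b}\langle f,\sigma(w\cdot x+b)\rangle^2$. We use three versions, each with $w_1,\dots,w_n,b$ independent.

- *Centered:* $\mathrm{INAL}_0(f,\sigma)$ has $w_i$ and $b$ distributed as $\xi/\sqrt n$, for a fixed regular $\xi$. For Gaussian $\xi$ this is the quantity in [ACHM22].
- *Shifted:* $\mathrm{INAL}_1(f)$ has $\sigma=\mathrm{ReLU}$, $w_i\sim\mathcal N(1,1/n)$ and $b\sim\mathcal N(0,n^2)$.
- *Tuned:* $\mathrm{INAL}_*(f,\sigma)$ is the supremum of the alignment for $w_i\sim\mathcal N(m,v)$ and $b\sim\mathcal N(\beta,v)$, over $|m|\le\ln n$, $0<v\le\ln^2n$ and $|\beta|\le n\ln n$.

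**Theorem 1 (Main theorem, informal).** *For any exchangeable input distribution, a sequence of Boolean functions is weakly learnable by noisy GD on fully connected networks with i.i.d. initialization if and only if $\mathrm{INAL}_1(f_n)$ is noticeable. The same holds for $\mathrm{INAL}_*(f_n,\sigma)$ with any admissible $\sigma$.*

**Remark 1.** In [ACHM22], $\mathrm{INAL}(f,\mathrm{NN})$ is the largest alignment of a neuron of the network. If the first hidden layer consists of shifted ReLU neurons, then $\mathrm{INAL}(f,\mathrm{NN})\ge\mathrm{INAL}_1(f)$. Such a network therefore needs an initial alignment of its own with $f$ in order to learn $f$, whatever its other layers and its loss. Dividing $w$ and $b$ by $\sqrt n$ gives the usual normalization $\mathbb E w_i^2\sim1/n$ and only divides the alignment by $n$.

**Remark 2.** The shifted alignment can be estimated by Monte Carlo from an ordinary labelled sample. No optimization and no labels of permuted inputs are needed.

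## 3 Formal Results

**Theorem 2.** *Let $P$ be exchangeable and let $f:\{\pm1\}^n\to\{\pm1\}$.*

*(a) There are absolute constants $C,n_0$ such that, for $n\ge n_0$, every network and training as in Definition 1 satisfy*
$$
\mathrm{Adv}(f)\le C\,n^4B\,\sqrt{\mathrm{INAL}_1(f)}.
$$

*(b) For every admissible $\sigma$, with $C$ and $n_0$ depending only on $\sigma$, they also satisfy*
$$
\mathrm{Adv}(f)\le C\,n^3B\,\sqrt{\mathrm{INAL}_*(f,\sigma)}.
$$

*(c) For every $k\ge0$ and $n\ge n_0(k)$, there is a network with one hidden neuron and a one-step training with $B=O(n^{k+6})$, both independent of $f$ and $P$, such that*
$$
\mathrm{INAL}_1(f)\ge n^{-k}\quad\Longrightarrow\quad\mathbb E\langle f,\hat y_{\theta^1}\rangle\ge\tfrac12n^{-k-4}.
$$

**Corollary 1.** *For exchangeable inputs and admissible $\sigma$, the following are equivalent: $(f_n)$ is weakly learnable; $\mathrm{INAL}_1(f_n)$ is noticeable; $\mathrm{INAL}_*(f_n,\sigma)$ is noticeable.*

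The next two theorems concern the centered alignment and uniform inputs. For $N\ge n$, the *$N$-extension* of $f$ is $\bar f(x_1,\dots,x_N)=f(x_1,\dots,x_n)$. The cross-predictability of its orbit is $\mathrm{CP}(\bar f)=\mathbb E_{g\in S_N}\langle\bar f,\bar f\circ g\rangle^2$. We put $\epsilon'=\min(\epsilon,1)$.

**Theorem 3.** *Let $\xi$ be regular, $\sigma$ admissible, $\epsilon>0$ and $N=\lceil n^{1+\epsilon}\rceil$.*

*(a) If $\mathrm{INAL}_0(f_n,\sigma)$ is negligible, then so is $\mathrm{CP}(\bar f_n)$, and so is $\mathrm{Adv}(\bar f_n)$ for every polynomial budget.*

*(b) If $\sigma$ is expressive and $\mathrm{INAL}_0(f_n,\sigma)=O(n^{-c})$, then*
$$
\mathrm{CP}(\bar f_n)=O\big(n^{-\epsilon'(c-1)}\big),\qquad \mathrm{Adv}(\bar f_n)=O\big(B\,n^{-\epsilon'(c-1)/2}\big).
$$

**Remark 3.** The corresponding exponents in [ACHM22] are $\frac{\epsilon}{1+\epsilon}(c-1)$ and $\frac{\epsilon}{4(1+\epsilon)}(c-1)$, for Gaussian $\xi$. That paper conjectures that every admissible activation has noticeable alignment with each fixed monomial, and it asks about non-Gaussian weights. Proposition 5 in Appendix C proves the conjecture for every regular weight law, symmetric or not.

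**Theorem 4.** *Let $\xi$ be Gaussian and $\sigma$ admissible.*

*(a) For every $N=n^{1+o(1)}$ with $N\ge n$, there are $f_n$ with negligible $\mathrm{INAL}_0(f_n,\sigma)$ whose $N$-extensions are weakly learnable.*

*(b) For every $\epsilon>0$ and integer $c\ge1$, there are $f_n$ with $\mathrm{INAL}_0(f_n,\sigma)=O(n^{-c})$ and networks with $B=1$ such that $\mathrm{Adv}(\bar f_n)=\Omega(n^{-\epsilon'c/2})$ for $N=\lceil n^{1+\epsilon}\rceil$.*

Thus the coefficient $\epsilon'/2$ in Theorem 3 is optimal. Moreover, the centered neuron cannot replace the shifted one in Theorem 2, so some change of hypothesis is needed to remove the extension.

## 4 Proof of Main Theorem

The proof is organized around
$$
\Lambda(f)=\max_{h:\{\pm1\}^n\to[-1,1]}\ \mathbb E_{g}\langle f,h\circ g\rangle^2,
$$
where $g$ is uniform in $S_n$. This is the $G$-alignment of [AB22] for $G=S_n$, restricted to bounded test functions. Since $P$ is exchangeable, $g$ may equally be applied to $f$. The constant $C$ may change from line to line. We write $M_S(x)=\prod_{i\in S}x_i$, and $d(x,x')$ for the Hamming distance.

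**Proof Outline of Theorem 2.**

1. The advantage of noisy GD is at most $B\sqrt{\Lambda(f)}$ (Proposition 1).
2. Some plane wave with i.i.d. Gaussian weights has alignment at least $\Lambda(f)/(2n^3)$ (Proposition 2).
3. This alignment is transferred to the shifted ReLU neuron (Proposition 3), or to a tuned neuron with any admissible activation (Proposition 4).
4. For the converse, one gradient step turns alignment into correlation.

**Proposition 1.** *In the setting of Definition 1, $\mathrm{Adv}(f)\le B\sqrt{\Lambda(f)}$.*

For $\alpha\in\mathbb R$ and $0<\rho\le1$, with $x,x'$ independent of law $P$, let
$$
Q(\alpha,\rho)=\mathbb E\big[f(x)f(x')\,e^{i\alpha\mathbf 1\cdot(x-x')}\rho^{d(x,x')}\big].
$$
The formula for the Gaussian characteristic function gives
$$
Q(\alpha,e^{-2v})=\mathbb E_w|\langle f,e^{iw\cdot x}\rangle|^2\quad\text{for i.i.d. } w_j\sim\mathcal N(\alpha,v).\tag{1}
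$$

**Proposition 2.** *For $n\ge4$ there are $\alpha\in[0,\pi]$ and $0<v\le\ln n$ such that $\Lambda(f)\le2n^3Q(\alpha,e^{-2v})$.*

**Proposition 3.** *For $n\ge n_0$ we have $\Lambda(f)\le Cn^8\,\mathrm{INAL}_1(f)$ and $\mathrm{INAL}_1(f)\le Cn^2\Lambda(f)$, with absolute constants.*

**Proposition 4.** *For admissible $\sigma$ and $n\ge n_0$ we have $\Lambda(f)\le Cn^6\,\mathrm{INAL}_*(f,\sigma)$ and $\mathrm{INAL}_*(f,\sigma)\le C(n\ln n)^{2q}\Lambda(f)$, with constants depending only on $\sigma$.*

Propositions 2 and 3 are proved below, and Propositions 1 and 4 in Appendices A and B. Errors are controlled by the following observation.

**Lemma 1.** *Let $w$ have i.i.d. coordinates and let $H:\mathbb R\to\mathbb C$ be measurable and locally bounded. Then*
$$
\mathbb E_w|\langle f,H(w\cdot x)\rangle|^2\le2\Lambda(f)\;\mathbb E_w\sup_{|u|\le\|w\|_1}|H(u)|^2 .
$$

*Proof.* Permuting the coordinates of $w$ uniformly at random changes neither its law nor $\|w\|_1$. Condition on $w$, and apply the definition of $\Lambda$ to the real and imaginary parts of $H(w\cdot x)$, divided by the supremum. ∎

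### 4.1 Proof of Proposition 2

Let $\Omega_r$ be the set of inputs with exactly $r$ coordinates equal to $+1$, and let $P_r=P(\Omega_r)$. Conditionally on $\Omega_r$ the input is uniform. Write $\langle\cdot,\cdot\rangle_r$ for the inner product under the uniform law on $\Omega_r$.

We use a classical decomposition (see [Sag01, Fil16]). The real functions on $\Omega_r$ form an orthogonal sum of pairwise non-isomorphic irreducible $S_n$-modules $V_j$, for $0\le j\le\min(r,n-r)$. Their dimensions are
$$
d_j=\binom nj-\binom n{j-1}=\binom nj\frac{n-2j+1}{n-j+1},
$$
and $V_j$ contains the nonzero function $u_j(x)=\prod_{l\le j}(x_{2l-1}-x_{2l})$. By Schur's lemma, a symmetric operator that commutes with $S_n$ is a scalar on each $V_j$.

We compute these scalars for the operator
$$
(K_ru)(x)=\mathbb E_{x'\in\Omega_r}\Big[u(x')\int_0^1z^{d(x,x')/2}\,dz\Big].
$$
Fix $x\in\Omega_r$ with $u_j(x)\ne0$. A point $x'\in\Omega_r$ with $u_j(x')\neq0$ is obtained by swapping some of the first $j$ pairs, and exchanging $l$ plus signs with $l$ minus signs among the other coordinates. Hence
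$$
\sum_{x'\in\Omega_r}z^{d(x,x')/2}u_j(x')=u_j(x)\,(1-z)^j\sum_l\binom{r-j}l\binom{n-r-j}lz^l .
$$
Put $a=r-j$ and $a'=n-r-j$. The beta integral and Vandermonde's identity give
$$
\sum_l\binom al\binom{a'}l\frac{j!\,l!}{(j+l+1)!}
=\frac{j!\,a'!}{(a'+j+1)!}\sum_l\binom al\binom{a'+j+1}{a'-l}
=\frac{j!\,(n-j+1)!}{(r+1)!\,(n-r+1)!}.
$$
Dividing by $\binom nr$, the eigenvalue of $K_r$ on $V_j$ is
$$
\frac{n-2j+1}{c_r\,d_j}\ge\frac1{c_r\,d_j},\qquad\text{where } c_r=(r+1)(n-r+1).\tag{2}
$$

Now let $|h|\le1$. The operator $u\mapsto\mathbb E_g[\langle u,h\circ g\rangle_r\,h\circ g]$ is positive semidefinite, commutes with $S_n$, and has trace at most $1$. Its eigenvalue on $V_j$ is therefore at most $1/d_j$. Comparing with (2),
$$
\mathbb E_g\langle f,h\circ g\rangle_r^2\le c_r\langle f,K_rf\rangle_r .
$$
Since $\langle\cdot,\cdot\rangle=\sum_rP_r\langle\cdot,\cdot\rangle_r$, the Minkowski and Cauchy–Schwarz inequalities yield
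$$
\Lambda(f)\le\Big(\sum_rc_r\Big)\sum_rP_r^2\langle f,K_rf\rangle_r .
$$
Here $\sum_rc_r=\binom{n+3}3\le n^3$. Let $\alpha$ and $z$ be independent and uniform on $[0,\pi]$ and $(0,1)$. Averaging $e^{i\alpha\mathbf 1\cdot(x-x')}$ over $\alpha$ gives the indicator that $x$ and $x'$ lie in the same $\Omega_r$. The last display thus implies
$$
\Lambda(f)\le n^3\,\mathbb E_{\alpha,z}Q(\alpha,\sqrt z).
$$
By (1) and Lemma 1 we have $0\le Q\le2\Lambda(f)$. The event $z<n^{-4}$ therefore contributes at most $2\Lambda(f)/n\le\Lambda(f)/2$ to the right side. So some $\alpha$ and some $z\in[n^{-4},1)$ satisfy $\Lambda(f)\le2n^3Q(\alpha,\sqrt z)$. Take $v=\frac14\ln(1/z)$. ∎

### 4.2 Proof of Proposition 3

Let $w_j\sim\mathcal N(1,1/n)$ and $b\sim\mathcal N(0,n^2)$. Lemma 1, applied conditionally on $b$, gives
$$
\mathrm{INAL}_1(f)\le2\Lambda(f)\,\mathbb E(\|w\|_1+|b|)^2\le Cn^2\Lambda(f).
$$
For the other inequality, put
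$$
Q_t=\mathbb E_w|\langle f,e^{itw\cdot x}\rangle|^2=Q(t,e^{-2t^2/n}).
$$
The value $Q(\alpha,\rho)$ depends only on the point $\rho e^{2i\alpha}$ of the unit disc, and the points corresponding to $Q_t$ form a spiral. The next lemma shows that the spiral is tight enough to control the point found in Proposition 2.

**Lemma 2.** *Let $\alpha\in[0,\pi]$, $0<v\le\ln n$ and $t_*=\sqrt{n\ln n}$. Let $\mathcal T=(\alpha+\pi\mathbb Z)\cap[0,t_*+\pi]$. Then*
$$
Q(\alpha,e^{-2v})\le e^{8\pi^2}\sum_{t\in\mathcal T}Q_t .
$$

*Proof.* Expanding $(1-2p)^{d(x,x')}=\prod_j(1-p+p\,x_jx_j')$ gives
$$
Q(\alpha,1-2p)=\sum_{k=0}^ne_k(p)\,a_k(\alpha),\tag{3}
$$
where
$$
e_k(p)=p^k(1-p)^{n-k},\qquad a_k(\alpha)=\sum_{|S|=k}|\langle f,e^{i\alpha\mathbf 1\cdot x}M_S\rangle|^2 .
$$
Each $a_k$ is nonnegative. It is also $\pi$-periodic, because $e^{i\pi\mathbf 1\cdot x}=(-1)^n$.

Let $p(t)=(1-e^{-2t^2/n})/2$, which increases on $[0,\infty)$. The inequality $1-e^{-s}\ge se^{-s}$ gives $\sqrt{p(t)}\ge(t/\sqrt n)\,e^{-t^2/n}$, and hence
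$$
\frac{d}{dt}\sqrt{p(t)}=\frac{(t/n)\,e^{-2t^2/n}}{\sqrt{p(t)}}\le\frac1{\sqrt n}.\tag{4}
$$

Fix $k$. On $[0,p(t_*)]$ the function $e_k$ is largest at $p_1=\min(k/n,p(t_*))$. Write $p_1=p(t_1)$, choose $t_2\in\mathcal T\cap(t_1,t_1+\pi]$, and let $p_2=p(t_2)$. Then $p_1<p_2<1/2$ and $k\ge np_1$. With the convention $0\ln0=0$,
$$
\begin{aligned}
\ln\frac{e_k(p_1)}{e_k(p_2)}
&\le n\Big(p_1\ln\frac{p_1}{p_2}+(1-p_1)\ln\frac{1-p_1}{1-p_2}\Big)\\
&\le\frac{n(p_2-p_1)^2}{p_2(1-p_2)}
\le8n\big(\sqrt{p_2}-\sqrt{p_1}\big)^2\le8\pi^2 .
\end{aligned}
$$
The second inequality bounds relative entropy by the $\chi^2$-divergence, and the last one is (4).

Thus $e_k(p)\le e^{8\pi^2}\sum_{t\in\mathcal T}e_k(p(t))$ for all $k$ and all $p\in[0,p(t_*)]$. Insert this in (3) at $p=p(\sqrt{nv})$, and use $a_k(\alpha)=a_k(t)$ for $t\in\mathcal T$. ∎

We now bound $Q_t$ for $0\le t\le t_*+\pi$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $G(u)=e^{itu}\chi(u/(2n))$. The difference $e^{itu}-G(u)$ has modulus at most $1$ and vanishes for $|u|\le2n$. Also $\Pr(\|w\|_1>2n)\le2ne^{-n/2}$. Lemma 1 therefore gives
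$$
\mathbb E_w|\langle f,e^{itw\cdot x}-G(w\cdot x)\rangle|^2\le4ne^{-n/2}\Lambda(f).\tag{5}
$$
Two integrations by parts give
$$
G(u)=\int_{-4n}^{4n}G''(-\beta)\,\mathrm{ReLU}(u+\beta)\,d\beta .
$$
We have $|G''|\le C(1+t^2)\le Cn\ln n$, and the density of $b$ on $[-4n,4n]$ is at least $1/(Cn)$. Consequently
$$
|\langle f,G(w\cdot x)\rangle|\le Cn^2\ln n\;\mathbb E_b|\langle f,\mathrm{ReLU}(w\cdot x+b)\rangle| .
$$
Squaring, averaging over $w$ and using (5), we obtain
$$
Q_t\le Cn^4\ln^2n\;\mathrm{INAL}_1(f)+8ne^{-n/2}\Lambda(f).
$$
Since $|\mathcal T|\le C\sqrt{n\ln n}$, Proposition 2 and Lemma 2 imply
$$
\Lambda(f)\le Cn^{15/2}\ln^{5/2}n\;\mathrm{INAL}_1(f)+Cn^5e^{-n/2}\Lambda(f).
$$
For $n\ge n_0$ the last term is at most $\Lambda(f)/2$, and the claim follows. ∎

### 4.3 Proof of Theorem 2 and Corollary 1

Parts (a) and (b) follow by combining Proposition 1 with Propositions 3 and 4.

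For (c), take $\mathrm{NN}(x)=a\,\mathrm{ReLU}(w\cdot x+b)+c$ and predict its sign. Initialize $(w,b)$ as in the shifted alignment, $a=0$, and $c$ uniform on $[-1,1]$. Train all parameters for one step with
$$
L(u,y)=-uy,\qquad\gamma=n^{-4},\qquad A=n^2,\qquad\tau=n^{-k-7}.
$$
Let $h(x)=\mathrm{ReLU}(w\cdot x+b)$ at initialization. Let $\mathcal E$ be the event that $\|w\|_1+|b|\le n^{3/2}$ and $\|Z^0\|_\infty\le\tau\sqrt n$. It is independent of $c$ and has probability $1-e^{-\Omega(n)}$.

On $\mathcal E$ no gradient is clipped. The gradients in $w$ and $b$ vanish because $a=0$. Since ReLU is $1$-Lipschitz, the output after the step is $c+U(x)$, where $U$ does not depend on $c$ and
$$
U(x)=\gamma\langle f,h\rangle h(x)+\gamma\langle f,1\rangle+O(n^2\tau).
$$
For large $n$ we have $|U|\le1$ on $\mathcal E$, so $\mathbb E_c\,\mathrm{sgn}(c+U(x))=U(x)$. Hence, on $\mathcal E$,
$$
\mathbb E_c\langle f,\hat y_{\theta^1}\rangle\ge\gamma\langle f,h\rangle^2-O(n^{-k-5}).
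$$
Off $\mathcal E$ the correlation is at least $-1$, and Cauchy–Schwarz gives $\mathbb E[\langle f,h\rangle^2\mathbf 1_{\mathcal E^c}]\le e^{-\Omega(n)}$. Therefore
$$
\mathbb E\langle f,\hat y_{\theta^1}\rangle\ge n^{-4}\,\mathrm{INAL}_1(f)-O(n^{-k-5}),
$$
which proves (c).

By (a) and (c), weak learnability is equivalent to noticeable $\mathrm{INAL}_1$. By Propositions 3 and 4, each of $\mathrm{INAL}_1$ and $\mathrm{INAL}_*$ is noticeable exactly when $\Lambda$ is. This proves Corollary 1. ∎

## 5 Conclusion and Future Work

The alignment of one shifted ReLU neuron determines which Boolean targets fully connected networks with i.i.d. initialization can weakly learn. The centered alignment gives hardness against all such networks only after a polynomial extension.

Our results quantify over all i.i.d. initializations. They do not decide which networks with *centered Gaussian* weights fail on the full parity, the case studied in [ACHK25, SS25]. We have not optimized the powers of $n$ in Theorem 2. It would also be useful to find an equally simple test for larger input alphabets, or for architectures with smaller symmetry groups.

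## A Proof of Proposition 1

This is the comparison with label-free training used in [AS20, AB22], written for an arbitrary loss. For $y\in\{\pm1\}$, decompose
$$
[\nabla_\theta L(\mathrm{NN}_\theta(x),y)]_A=u_\theta(x)+y\,v_\theta(x).
$$
Every coordinate of $v_\theta(x)$ lies in $[-A,A]$. Let $\mu_g$ be the law of $(\theta^0,\dots,\theta^T)$ for the target $f\circ g$. Let $\mu$ be the law obtained by deleting the term $y\,v_\theta$, which does not depend on the target. The chain rule for relative entropy gives
$$
\mathbb E_g\,\mathrm{KL}(\mu\,\|\,\mu_g)=\frac{\gamma^2}{2\tau^2}\sum_{t<T}\mathbb E_\mu\mathbb E_g\|\langle f\circ g,v_{\theta^t}\rangle\|_2^2\le\frac{\gamma^2A^2TE}{2\tau^2}\Lambda(f).
$$
By the inequalities of Pinsker and Jensen, $\mathbb E_g\mathrm{TV}(\mu,\mu_g)\le(B-1)\sqrt{\Lambda(f)}$. The definition of $\Lambda$ also gives $\mathbb E_g\mathbb E_\mu|\langle f\circ g,\hat y_{\theta^T}\rangle|\le\sqrt{\Lambda(f)}$. Since absolute correlations lie in $[0,1]$,
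$$
\mathbb E_g\mathbb E_{\mu_g}|\langle f\circ g,\hat y_{\theta^T}\rangle|\le B\sqrt{\Lambda(f)}.
$$

A permutation of the columns of $W$ turns $\mathrm{NN}_\theta$ into $\mathrm{NN}_\theta\circ g$. It preserves the laws of the initialization and of the noise, and it commutes with clipping. Because $P$ is exchangeable, it maps a run for $f$ to a run for $f\circ g$. The inner expectation above therefore equals $\mathrm{Adv}(f)$ for every $g$. ∎

## B Proof of Proposition 4

The upper bound on $\mathrm{INAL}_*$ follows from Lemma 1, applied conditionally on $b$, and the growth bound on $\sigma$. For the other direction we use a quantitative form of the approximation theorem of [LLPS93]. It comes from an integral representation of ridgelet type, as in [SM17].

**Lemma 3.** *Let $\sigma$ be admissible. There is $C$ such that for every $R\ge1$ there is a complex measure $\nu$ on $[1/C,C]\times[-CR,CR]$, of total variation at most $CR$, for which $G(u)=\int\sigma(\lambda u+\beta)\,d\nu(\lambda,\beta)$ satisfies*
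$$
|G(u)-e^{iu}|\le CR^{-2}\qquad\text{for }|u|\le R .
$$

*Proof.* The Fourier transform of the tempered distribution $\sigma$ is not supported in $\{0\}$, since $\sigma$ is not a polynomial. Its support is symmetric, since $\sigma$ is real. So there is a smooth complex $\eta$, supported in some $[t_1,t_2]\subset(0,\infty)$, with
$$
\int\sigma(y)\Big(\int e^{-ity}\eta(t)\,dt\Big)dy=1 .
$$
With $\chi$ as in Section 4.2, define
$$
G(u)=\iint\sigma(u/t+\beta)\,e^{-it\beta}\eta(t)\,\chi\Big(\frac{t\beta}{2R}\Big)\,d\beta\,dt .
$$
This has the required form, with $\lambda=1/t$. Substituting $y=u/t+\beta$ gives
$$
G(u)-e^{iu}=e^{iu}\int\sigma(y)J(y)\,dy,\qquad J(y)=\int e^{-ity}\eta(t)\Big[\chi\Big(\frac{ty-u}{2R}\Big)-1\Big]dt .
$$
Let $|u|\le R$. Then $J(y)=0$ for $|y|\le R/t_2$. For $j\ge1$ and $t\in[t_1,t_2]$, the $j$-th derivative of the bracket in $t$ is $O((|y|/R)^j)$, and it vanishes unless $|y|\le5R/t_1$. These derivatives are thus bounded uniformly in $y$, $u$ and $R$. Integrating by parts $q+3$ times gives $|J(y)|\le C|y|^{-q-3}$. Integrating against $|\sigma(y)|$ over $|y|>R/t_2$ proves the lemma. ∎

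Take $\alpha$ and $v$ from Proposition 2. Let $w_j\sim\mathcal N(\alpha,v)$ and $b_0\sim\mathcal N(0,v)$ be independent, and put $U=w\cdot x+b_0$. By (1), $Q(\alpha,e^{-2v})=\mathbb E|\langle f,e^{iU}\rangle|^2$.

Apply Lemma 3 with $R=10n\sqrt{\ln n}$. The variable $Y=\|w\|_1+|b_0|$ is at most $\pi n$ plus $\sqrt{\ln n}$ times a sum of $n+1$ absolute values of independent standard Gaussians. Hence $\Pr(Y>R)\le e^{-\Omega(n)}$, and each fixed moment of $Y$ is polynomially bounded in $n$. Moreover $|G(u)|\le CR(R+|u|)^q$ for all $u$. We apply Lemma 1 conditionally on $b_0$, and use Cauchy–Schwarz on the event $Y>R$, to get
$$
\mathbb E|\langle f,e^{iU}-G(U)\rangle|^2\le Cn^{-4}\Lambda(f).
$$

For $(\lambda,\beta)$ in the support of $\nu$, the neuron $\sigma(\lambda U+\beta)$ has weights $\mathcal N(\lambda\alpha,\lambda^2v)$ and bias $\mathcal N(\beta,\lambda^2v)$. For $n\ge n_0(\sigma)$ these parameters lie in the range allowed in Definition 3. By Minkowski's inequality,
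$$
\mathbb E|\langle f,G(U)\rangle|^2\le CR^2\,\mathrm{INAL}_*(f,\sigma).
$$
Proposition 2 now gives $\Lambda(f)\le Cn^5\ln n\;\mathrm{INAL}_*(f,\sigma)+Cn^{-1}\Lambda(f)$. For large $n$ the last term is at most $\Lambda(f)/2$. ∎

## C Proof of Theorem 3

In this appendix the inputs are uniform, $\hat f(S)=\langle f,M_S\rangle$, and $W^k(f)=\sum_{|S|=k}\hat f(S)^2$. Let $\kappa(k)$ be the least $\kappa\ge k$ with $\Sigma^{(\kappa)}(0)\neq0$, and put $\Delta_K=\max_{k\le K}(\kappa(k)-k)$. This is finite for admissible $\sigma$ and at most $1$ for expressive $\sigma$.

**Proposition 5.** *Let $\xi$ be regular, $\sigma$ admissible and $K\ge1$ an integer. For all large $n$ and all Boolean $f$,*
$$
\sum_{k=0}^nn^{-k}W^k(f)\le C\big(n^{\Delta_K}\,\mathrm{INAL}_0(f,\sigma)+n^{-K}\big).
$$
*The constants depend only on $\xi$, $\sigma$ and $K$.*

Taking $f=M_S$ and $K=|S|+1$ proves the conjecture mentioned in Remark 3. As in [ACHM22], we use a Taylor expansion of a smoothed activation. For asymmetric $\xi$ the alignment need not be diagonal in the Fourier basis, so we must also control the interaction between degrees.

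### C.1 A local limit estimate

**Lemma 4.** *Fix integers $j,m\ge0$. For $I\subseteq[n]$ with $|I|\ge n-m$ and signs $x_i$, let*
$$
\Phi(y)=\mathbb E\,\sigma\Big(y+n^{-1/2}\sum_{i\in I}\xi_ix_i\Big),
$$
*where the $\xi_i$ are independent copies of $\xi$. For large $n$, uniformly in $I$ and $x$, we have $\Phi\in C^j$, $|\Phi^{(j)}(y)|\le C(1+|y|)^q$ and $\Phi^{(j)}(0)=\Sigma^{(j)}(0)+o(1)$.*

*Proof.* Let $\varphi$ be the characteristic function of $\xi$. Bounded variation of the density gives $|\varphi(u)|\le C/|u|$. Also $|\varphi(u)|<1$ for $u\ne0$, and $|\varphi(u)|\le1-u^2/4$ near $0$. Together these imply $|\varphi(u)|\le(1+cu^2)^{-1/2}$ for some $c>0$ and all $u$. Furthermore $|\varphi'(u)|\le|u|$, and all derivatives of $\varphi$ are bounded.

Let $\Psi(t)=\prod_{i\in I}\varphi(x_it/\sqrt n)$. In the Leibniz expansion of $\Psi^{(l)}$, each differentiated factor is $O((1+|t|)/n)$ and can be chosen in at most $n$ ways. For fixed $l,M$ and large $n$, this gives
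$$
|\Psi^{(l)}(t)|\le C(1+|t|)^l(1+ct^2/n)^{-n/4}\le C(1+|t|)^l\Big(1+\frac{ct^2}{4M}\Big)^{-M}.
$$
By Fourier inversion, the density $p$ of the normalized sum satisfies $|p^{(j)}(u)|\le C(1+|u|)^{-l}$ for any fixed $j,l$ and large $n$. For each $t$ we have $\Psi(t)\to e^{-t^2/2}$ uniformly in $I$ and $x$. By dominated convergence, $p^{(j)}$ therefore tends uniformly to the $j$-th derivative of the standard Gaussian density. The claims follow from $\Phi^{(j)}(y)=(-1)^j\int\sigma(y+u)p^{(j)}(u)\,du$. ∎

### C.2 Proof of Proposition 5

Let $H_0,H_1,\dots$ be the orthonormal polynomials of $\xi$. For $|S|=k\le K$ and $\kappa=\kappa(k)$, define
$$
u_S(x)=n^{\kappa/2}\,\mathbb E\Big[H_{\kappa-k}(\xi_0)\prod_{i\in S}\xi_i\cdot\sigma\Big(\frac{\xi_0+\sum_{i=1}^n\xi_ix_i}{\sqrt n}\Big)\Big].
$$
For fixed $k$, the variables $H_{\kappa-k}(\xi_0)\prod_{i\in S}\xi_i$ are orthonormal. Bessel's inequality gives
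$$
\sum_{|S|=k}\langle f,u_S\rangle^2\le n^\kappa\,\mathrm{INAL}_0(f,\sigma).\tag{6}
$$
We claim that, for some $c_0>0$ and all large $n$,
$$
|\hat u_S(S)|\ge c_0,\tag{7}
$$
$$
|\hat u_S(U)|\le Cn^{-(|S\setminus U|+3|U\setminus S|)/2}\quad\text{for }|U|\le2K,\tag{8}
$$
$$
\sum_{|U|>2K}\hat u_S(U)^2\le Cn^{-2K}.\tag{9}
$$

To compute $\hat u_S(U)$, fix the $x_i$ with $i\notin S\cup U$ and integrate out the corresponding $\xi_i$. This replaces $\sigma$ by the function $\Phi$ of Lemma 4, evaluated at $y=n^{-1/2}(\xi_0+\sum_{i\in S\cup U}\xi_ix_i)$. Expand $\Phi$ at $0$. A monomial $\xi_0^{j_0}\prod_i(\xi_ix_i)^{j_i}$ can contribute only if all of the following hold:

- $j_0\ge\kappa-k$, by orthogonality of $H_{\kappa-k}$ to lower powers;
- for $i\in S\cap U$, the exponent $j_i$ is odd, so $j_i\ge1$;
- for $i\in S\setminus U$, it is even and $\mathbb E\xi^{j_i+1}\ne0$, so $j_i\ge2$;
- for $i\in U\setminus S$, it is odd and $\mathbb E\xi^{j_i}\ne0$, so $j_i\ge3$.

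Thus all terms of degree less than $D=\kappa+|S\setminus U|+3|U\setminus S|$ vanish. The Taylor remainder is $O(|y|^D(1+|y|)^q)$ and contributes $O(n^{-D/2})$ to the expectation. This proves (8).

For $U=S$, expand one order further. Only one monomial of degree $\kappa$ survives, and
$$
\hat u_S(S)=\Sigma^{(\kappa)}(0)\,\frac{\mathbb E[H_{\kappa-k}(\xi)\,\xi^{\kappa-k}]}{(\kappa-k)!}+o(1).
$$
The main term is nonzero, which proves (7).

For (9), let $J$ be a set of size $K$ disjoint from $S$, and fix all $x_i$ with $i\notin J$. In the same expansion for $\mathbb E_{x_J}[M_Ju_S]$, a contributing monomial needs $j_0\ge\kappa-k$, $j_i\ge1$ on $S$, and $j_i\ge3$ on $J$. Hence $|\mathbb E_{x_J}[M_Ju_S]|\le Cn^{-3K/2}$, and Parseval's identity gives $\sum_{U\supseteq J}\hat u_S(U)^2\le Cn^{-3K}$. Every $U$ with $|U|>2K$ contains one of these at most $n^K$ sets $J$. This proves (9).

Put $y_k=(n^{-k}W^k(f))^{1/2}$, and consider the identities
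$$
\langle f,u_S\rangle=\sum_U\hat u_S(U)\hat f(U),\qquad|S|=k.
$$
Group the terms with $|U|\le2K$ by $a=|S\setminus U|$ and $a'=|U\setminus S|$. The matrix of each group has $O(n^{a'})$ nonzero entries per row and $O(n^a)$ per column. By (8) and the Schur test, its operator norm is $O(n^{-a'})$. It acts on the coefficients of degree $l=k-a+a'$, whose Euclidean norm is $n^{l/2}y_l$. After multiplication by $n^{-k/2}$, the group therefore contributes a vector of norm $O(n^{-(a+a')/2}y_l)$.

Isolating the group $a=a'=0$ and using (6), (7) and (9), we get
$$
c_0y_k\le\big(n^{\Delta_K}\mathrm{INAL}_0(f,\sigma)\big)^{1/2}+Cn^{-1/2}\sum_{l\le2K}y_l+Cn^{-K}.
$$
Sum over $k\le K$ and use $y_l\le n^{-K/2}$ for $l>K$. For large $n$, the terms with $l\le K$ can be absorbed into the left side, which leaves
$$
\sum_{k\le K}y_k\le C\big(n^{\Delta_K}\mathrm{INAL}_0(f,\sigma)\big)^{1/2}+Cn^{-K/2}.
$$
Squaring and adding $\sum_{k>K}y_k^2\le n^{-K}$ completes the proof. ∎

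### C.3 Passing to the extension

We compare $\Lambda(\bar f)$ with a noise stability, as [ABC+22] does for the cross-predictability. Let $\rho=n/N$ and $h:\{\pm1\}^N\to[-1,1]$. By Cauchy–Schwarz,
$$
\langle\bar f,h\circ g\rangle^2\le\Big(\sum_{S\subseteq[n]}\rho^{|S|}\hat f(S)^2\Big)\Big(\sum_{S\subseteq[n]}\rho^{-|S|}\,\widehat{h\circ g}(S)^2\Big).
$$
The second factor has expectation $\sum_k\rho^{-k}\binom nk\binom Nk^{-1}W^k(h)\le1$. Since $\rho\le n^{-\epsilon'}$ and $\sum_kW^k(f)=1$, Jensen's inequality gives
$$
\mathrm{CP}(\bar f)\le\Lambda(\bar f)\le\sum_k\rho^kW^k(f)\le\Big(\sum_kn^{-k}W^k(f)\Big)^{\epsilon'}.
$$
Apply Proposition 5, with arbitrary $K$ for part (a) and with $K\ge c$ for part (b). Proposition 1 then gives the bounds on the advantage. ∎

## D Proof of Theorem 4

For Gaussian weights and any real-valued $f$, [ACHM22, Proposition 2] states that
$$
\mathrm{INAL}_0(f,\sigma)=\sum_S\hat f(S)^2\,\mathrm{INAL}_0(M_S,\sigma).
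$$
By symmetry and Parseval's identity, $\mathrm{INAL}_0(M_S,\sigma)\le C\binom n{|S|}^{-1}$, where $C$ depends only on $\sigma$. Hence, if $|f|\le1$ and all Fourier degrees of $f$ lie in $[k,n/2]$, then
$$
\mathrm{INAL}_0(f,\sigma)\le C\binom nk^{-1}.\tag{10}
$$

Let $1\le k\le n/8$, and let $\ell$ be the largest odd integer not exceeding $n/(2k)$, so that $\ell\ge n/(4k)$. Let $f$ be the product of the majorities of $k$ disjoint blocks of $\ell$ bits. Each majority has mean zero, so (10) applies.

Put $u=N^{-1/2}$ and $h(x)=\cos(u\,\mathbf 1\cdot x-k\pi/2)$ on $\{\pm1\}^N$. If $X$ is a sum of $\ell$ independent signs, independence of the blocks gives
$$
\langle\bar f,h\rangle=(\cos u)^{N-k\ell}\,\big(\mathbb E\sin(u|X|)\big)^k .
$$
From $\mathbb EX^2=\ell$, $\mathbb EX^4\le3\ell^2$ and Hölder's inequality, we have $\mathbb E|X|\ge\sqrt{\ell/3}$ and $\mathbb E|X|^3\le\sqrt3\,\ell^{3/2}$. Since $u^2\ell\le1/2$ and $\sin y\ge y-y^3/6$ for $y\ge0$, it follows that $\mathbb E\sin(u|X|)\ge u\sqrt\ell/3$. Also $(\cos u)^N\ge(1-\frac1{2N})^N\ge\frac12$. Therefore
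$$
\langle\bar f,h\rangle\ge\frac12\Big(\frac{n}{36kN}\Big)^{k/2}.\tag{11}
$$

**Part (a).** Since $\ln(N/n)=o(\ln n)$, we can choose $k\to\infty$ so slowly that $k\ln(36kN/n)=o(\ln n)$. By (10), $\mathrm{INAL}_0(f,\sigma)$ is negligible. The function $h$ is symmetric, so (11) gives $\Lambda(\bar f)\ge n^{-o(1)}$. By Proposition 3 and Theorem 2(c), applied in dimension $N$, the extension $\bar f$ is weakly learnable.

**Part (b).** If $\epsilon\le1$, take $k=c$. The function $h$ is computed by one cosine neuron with constant, hence i.i.d., weights. With $T=0$, (10) and (11) give the claim.

If $\epsilon>1$, let $j=\lceil\frac c2\log_2n\rceil$, and let $\phi$ be the indicator of $x_1=\dots=x_j=1$. Take a set $S$ of $\lfloor n/4\rfloor$ other coordinates and put $f=\phi+(1-\phi)M_S$. The square root of $\mathrm{INAL}_0$ is a seminorm in the target. By Minkowski's inequality it is $O(2^{-j})$ at $\phi$, and by (10) it is exponentially small at $(1-\phi)M_S$. Thus $\mathrm{INAL}_0(f,\sigma)=O(n^{-c})$, while the constant prediction $1$ has correlation $2^{-j}=\Omega(n^{-c/2})$ with $\bar f$. ∎
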